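# Paths, equilibria and the basis partition over homogeneous cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** The central paths of strictly feasible linear programs induce a differential equation on the Grassmann manifold. Zhao proved that its paths correspond one-to-one to equilibrium-eigenvector pairs. We extend this correspondence to all strictly feasible monotone linear complementarity problems over homogeneous cones, including convex quadratic and semidefinite programs, with eigenvectors replaced by sums of eigenvectors. Neither strict complementarity nor nondegeneracy is assumed. With Cholesky scaling, every path converges, the equation is analytically linearizable at every equilibrium, and every pair is represented by an explicit instance. With symmetric scaling, the path of a semidefinite program converges if and only if a strictly complementary solution exists. For linear programs over a homogeneous cone, we also determine all types of equilibria and the dimensions of their stable and unstable sets.

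**Keywords:** Basis partition, Central path, Homogeneous cone, Semidefinite programming, Linear complementarity problem, Grassmann manifold, Differential equation.

**AMS subject classification:** 90C22, 90C33, 90C51, 34C20.

## 1 Introduction

Scaling the constraint matrix of a strictly feasible linear program (LP) along its central path produces a curve of projection matrices. Sonnevend, Stoer and Zhao [18] found that all these curves solve a single equation $M'=h(M)$ on the Grassmann manifold; see also [1]. Zhao [20] showed that the limit of the curve reveals the optimal basis. The stable sets of the equation therefore describe how the space of linear programs is partitioned by optimal bases.

The main theorem of Zhao's subsequent paper [21, Theorem 4.4] parametrizes these sets. For an equilibrium $\bar M$ and an eigenvector $U$ of $Dh(\bar M)$ with eigenvalue $\lambda=\pm1$, exactly one path satisfies

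$$M(t)=\bar M+e^{\lambda t}U+O(e^{2\lambda t}),\qquad \lambda t\to-\infty, \tag{1.1}$$

and every nonconstant path arises in this way. That paper also suggests extending the theory to complementarity problems, quadratic programs, semidefinite programs (SDP) and further conic programs.

A literal extension fails for two reasons. First, the natural symmetric analogue of the equation for SDP has paths that do not converge (Theorem 5.3). Second, after convergence is restored by Cholesky scaling, resonant eigenvalues such as $-\frac12$ and $-1$ appear, and (1.1) no longer determines a path.

This paper carries out the extension over every homogeneous cone, for strictly feasible monotone instances. There are three main results.

(i) Every path converges in both time directions. At each equilibrium, an analytic map conjugates the linearized flow to the flow and parametrizes the entire stable and unstable sets (Theorem 4.3).

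(ii) Each path is represented by an explicit instance whose data are affine in the parameter $U$ (Theorem 5.1). For LP this specializes to the formula conjectured in [21, Section 5].

(iii) For linear programs over the cone, we give a necessary and sufficient condition for a type of equilibrium to occur, and we compute its spectrum and the dimensions of its stable and unstable sets (Theorems 6.1 and 6.2).

Apart from [20, 21], the closest work concerns the limiting behavior of the central paths of a fixed instance. Chua [6, 7] proved convergence and analyticity for Cholesky-based paths, also over homogeneous cones, under strict complementarity. Semialgebraic arguments give convergence, rate bounds and analytic reparametrizations for SDP without it [11, 3, 15]. Strict complementarity holds generically [2], and its failure has recently been studied in [16]. We use the triangular scalings of [6, 19] and the semialgebraic convergence argument just mentioned. The idea of linearizing on an invariant slice comes from the theory of algebraic group actions [4, 13], but no theorem from that theory is needed.

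Section 2 introduces the cones and instances, and Section 3 derives the differential equation. Sections 4, 5 and 6 contain results (i), (ii) and (iii).

We write $I$ for the identity operator, $g^*$ for an adjoint, and $g^{-*}=(g^*)^{-1}$. Throughout, $\mu=e^{-t}$. A map on a set that is not open is called analytic if it is locally the restriction of an analytic map.

## 2 Preliminaries

An open convex cone containing no line is *homogeneous* if its linear automorphisms act transitively on it. By Ishi's realization theorem ([12]; see [9, Section 3.2]), every such cone is linearly isomorphic to a cone $K$ of the following form.

There are block sizes $\ell_1,\dots,\ell_r$ and subspaces $\mathcal V_{ij}\subset\mathbb R^{\ell_i\times\ell_j}$, $j<i$, such that

$$\mathcal V_{ij}\mathcal V_{jk}\subset\mathcal V_{ik},\quad \mathcal V_{ik}\mathcal V_{jk}^T\subset\mathcal V_{ij}\quad(k<j<i),\qquad XX^T\in\mathbb RI\quad(X\in\mathcal V_{ij}).$$

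Let $\mathcal T$ be the algebra of block lower triangular matrices with scalar diagonal blocks and with $(i,j)$ block in $\mathcal V_{ij}$. Then $K$ is the set of positive definite matrices in $V=\{R+R^T:R\in\mathcal T\}$. The maps $g_R:x\mapsto RxR^T$, where $R\in\mathcal T$ has positive diagonal, form a group $H$ that acts simply transitively on $K$.

Taking all $\ell_i=1$ gives the orthant when $\mathcal V_{ij}=0$, and the positive definite cone $S^r_{++}$ when $\mathcal V_{ij}=\mathbb R$.

Write $V=\bigoplus_{i\ge j}V_{ij}$ for the block decomposition, and put $n_{ij}=\dim V_{ij}$ and $n=\dim V$. Diagonal blocks are identified with scalars, and $\mathbf 1\in K$ is the identity matrix. For $v\in V$, define $\underline v\in\mathcal T$ by $\underline v+\underline v^T=v$, and set

$$T_vx=\underline v\,x+x\,\underline v^T .$$

These operators form the Lie algebra of $H$, and $T_{\mathbf 1}=I$. If $q$ is diagonal with entries $q_1,\dots,q_r$, then $T_q$ acts on $V_{ij}$ as the scalar $(q_i+q_j)/2$.

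Fix weights $\nu_1,\dots,\nu_r>0$. We use the barrier $F(RR^T)=-\sum_i\nu_i\ln R_{ii}^2$, cf. [10], and the inner product

$$\langle v,w\rangle=\sum_i\nu_i(T_vw)_{ii}=\sum_i\nu_i\Big(v_{ii}w_{ii}+\frac2{\ell_i}\sum_{j<i}\operatorname{tr}(v_{ij}w_{ij}^T)\Big).$$

The spaces $V_{ij}$ are mutually orthogonal. Whenever we speak of LP or SDP we take all $\nu_i=1$, which gives $F=-\ln\det$ and the usual inner product.

The definitions give $T_v\mathbf 1=T_v^*\mathbf 1=v$. They also give $F(gx)=F(x)+F(g\mathbf 1)$ for $g\in H$, and $F(e^{\theta T_v}\mathbf 1)=-\theta\langle\mathbf 1,v\rangle$. Hence

$$-\nabla F(g\mathbf 1)=g^{-*}\mathbf 1,\qquad \langle-\nabla F(x),T_vx\rangle=\langle\mathbf 1,v\rangle. \tag{2.1}$$

Differentiating the first identity yields $\nabla^2F(\mathbf 1)=I$, so $F$ is strictly convex. Moreover, $-\nabla F$ takes values in the open dual cone $K^*$. Taking Cholesky factors shows that $F$ is bounded below on bounded sets, and that a bounded set on which $F$ is bounded above is relatively compact in $K$.

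On $V\times V$ put $\beta((x,s),(x',s'))=\langle x,s'\rangle$. A subspace $L$ is *monotone* if $\beta(z,z)\ge0$ for all $z\in L$.

**Definition 2.1** *An **instance** is an $n$-dimensional affine subspace $P\subset V\times V$ that meets $K\times K^*$ and has a monotone direction space.*

The associated problem is to find $(x,s)\in P$ with $x\in\operatorname{cl}K$, $s\in\operatorname{cl}K^*$ and $\langle x,s\rangle=0$. For example, let $Q$ be self-adjoint and positive semidefinite. The optimality conditions for minimizing $\langle c,x\rangle+\frac12\langle x,Qx\rangle$ subject to $Ax=b$ and $x\in\operatorname{cl}K$ correspond to

$$P=\{(x,s): Ax=b,\ s=c+Qx-A^*y\text{ for some }y\}. \tag{2.2}$$

We parametrize direction spaces as Minty did [14]. Every complement of $\{(v,-v):v\in V\}$, and in particular every monotone subspace of dimension $n$, equals

$$L_M=\{((I-M)v,Mv):v\in V\}=\{(x,s):Mx=(I-M)s\}$$

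for a unique $M\in\operatorname{End}V$. On $L_M$ the form $\beta$ is $\langle(I-M)v,Mv'\rangle$. This gives three compact sets of operators.

| Problem | Condition on $\beta$ restricted to $L_M$ | Set of operators |
|---|---|---|
| monotone complementarity | $\beta(z,z)\ge0$ | $\mathcal B=\{M:\lVert 2M-I\rVert\le1\}$ |
| convex quadratic program | symmetric, $\beta(z,z)\ge0$ | $\mathcal Q=\{M\in\mathcal B:M=M^*\}$ |
| linear program over $K$ | $\beta=0$ | $G(V,m)$, the orthogonal projections of rank $m$ |

From now on $\mathcal X$ is any one of these sets, with $0<m<n$ in the last case. An affine space is *of class $\mathcal X$* if its direction space is $L_M$ for some $M\in\mathcal X$.

The group $H$ acts by $\hat g(x,s)=(gx,g^{-*}s)$. This action preserves $\beta$, the set $K\times K^*$ and each class. By (2.1), it is simply transitive on

$$\mathcal C=\{(x,-\nabla F(x)):x\in K\},$$

which contains $\mathbf e=(\mathbf 1,\mathbf 1)$.

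Besides the Tarski–Seidenberg theorem, we use two standard facts of semialgebraic geometry [5]. As $\mu\downarrow0$, a semialgebraic function of $\mu$ is eventually zero or is asymptotic to $c\mu^\lambda$ with $c\neq0$ and $\lambda\in\mathbb Q$. If all nonempty fibers of a semialgebraic map have dimension $k$, then the dimension of its domain exceeds that of its image by $k$.

## 3 The differential equation and its paths

**Lemma 3.1** *Every instance meets $\mathcal C$ in exactly one point, called its **center**, and the intersection is transversal.*

**Proof.** Distinct points of $\mathcal C$ satisfy $\langle x-x',s-s'\rangle<0$, which gives uniqueness. The tangent space of $\mathcal C$ at $\hat g\mathbf e$ is $\hat g\{(v,-v)\}$, which gives transversality.

Fix the direction space $L$, and consider the points $(x_0,s_0)\in K\times K^*$ for which $(x_0,s_0)+L$ has a center $(x,s)$. This set contains $\mathbf e$ and is open by transversality. Monotonicity and convexity give

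$$\langle x,s_0\rangle+\langle x_0,s\rangle\le\langle\mathbf 1,\mathbf 1\rangle+\langle x_0,s_0\rangle,\qquad F(x)\le F(x_0)+\langle s,x_0\rangle. \tag{3.1}$$

Thus $x$ stays in a compact subset of $K$ when $(x_0,s_0)$ stays in a compact subset of $K\times K^*$. The set is therefore also closed in the connected set $K\times K^*$. □

If $P$ has center $\hat g\mathbf e$, define $\Gamma(P)=M$ by $\hat g^{-1}P=\mathbf e+L_M$. The map $\Gamma$ is semialgebraic and sends the instances of class $\mathcal X$ onto $\mathcal X$. Its fibers are the $H$-orbits. By transversality, the center and $\Gamma$ extend analytically to all $n$-dimensional affine spaces near a given instance, monotone or not.

The *central path* of $P$ is the curve $z(t)=(x(t),s(t))\in P$ with $s=-\mu\nabla F(x)$. Equivalently, $e^{t/2}z(t)$ is the center of $e^{t/2}P$.

**Lemma 3.2** *For every instance $P$, the curve $M(t)=\Gamma(e^{t/2}P)$ solves*

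$$M'=h(M):=(I-M)\,T_{M\mathbf 1}^*\,M-M\,T_{\mathbf 1-M\mathbf 1}\,(I-M). \tag{3.2}$$

*For small $|t|$, the same holds for affine spaces near an instance.*

**Proof.** It suffices to differentiate at $t=0$ with $P=\mathbf e+L_M$. Write $e^{t/2}z(t)=\hat g(t)\mathbf e$, where $g(0)=I$ and $g'(0)=T_a$. Then

$$z'(0)=(a-\tfrac12\mathbf 1,\,-a-\tfrac12\mathbf 1)\in L_M,$$

so $a=M\mathbf 1-\frac12\mathbf 1$. From $L_{M(t)}=\hat g(t)^{-1}L_M$ we obtain

$$M(t)=g^*M\big(g^{-1}(I-M)+g^*M\big)^{-1}.$$

Hence $M'(0)=(I-M)T_a^*M+MT_a(I-M)=h(M)$. □

For LP, (3.2) is the equation of [18, 20, 21]. We denote its flow by $\phi_t$ and call its solutions in $\mathcal X$ *paths*. By Lemma 3.2, $\mathcal X$ is invariant for all $t\in\mathbb R$.

**Lemma 3.3** *Every path converges to an equilibrium as $t\to+\infty$, and also as $t\to-\infty$.*

**Proof.** The map $\mu\mapsto\Gamma(\mu^{-1/2}P)$ is semialgebraic with values in the compact set $\mathcal X$. It therefore has limits at $0$ and at $\infty$. A limit of a trajectory is fixed by the flow. □

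For $p\in V$, let $\Theta_p(x,s)=(T_px,\ s-T_p^*s)$. Then $e^{t\Theta_p}=e^{t/2}\hat g_t$ with $g_t=e^{t(T_p-I/2)}\in H$. Consequently

$$\Gamma(e^{t\Theta_p}P)=\phi_t(\Gamma(P)). \tag{3.3}$$

**Lemma 3.4** *Let $\bar M\in\mathcal X$ and $\bar P=\mathbf e+L_{\bar M}$.*

*(i) $\bar P$ is invariant under the group $e^{t\Theta_p}$ if and only if $p=\mathbf 1-\bar M\mathbf 1$ and $h(\bar M)=0$.*

*(ii) In that case, let $q$ be the diagonal part of $p$. Then all $q_i$ lie in $\mathbb Q\cap[0,1]$, and $T_p=uT_qu^{-1}$ for some $u\in H$. In particular, $\Theta_p=\hat u\Theta_q\hat u^{-1}$ is diagonalizable with eigenvalues in $\mathbb Q\cap[0,1]$.*

**Proof.** (i) Invariance means that $\Theta_p\mathbf e\in L_{\bar M}$ and $\Theta_pL_{\bar M}\subset L_{\bar M}$. Since $\Theta_p\mathbf e=(p,\mathbf 1-p)$, the first condition says that $p=\mathbf 1-\bar M\mathbf 1$. The second says that

$$\bar MT_p(I-\bar M)=(I-\bar M)(I-T_p^*)\bar M,$$

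which for this $p$ is $h(\bar M)=0$.

(ii) The central path of $\bar P$ is $e^{-t\Theta_p}\mathbf e$. So the Cholesky factor of $x(t)$ is $\mu^{\underline p}$, and this is a semialgebraic function of $\mu$. In a Jordan basis of $\underline p$, its diagonal entries are the powers $\mu^{q_i/2}$, and a nontrivial Jordan block would produce an entry $\mu^{q_i/2}\ln\mu$. Hence the $q_i$ are rational and $\underline p$ is diagonalizable.

Monotonicity applied to $z(t)-\mathbf e$ gives

$$\nu_i\mu^{q_i}\le\langle x(t),\mathbf 1\rangle\le(1+\mu)\langle\mathbf 1,\mathbf 1\rangle\qquad\text{for all }\mu>0,$$

so $0\le q_i\le1$.

Let $\chi_\lambda$ be the Lagrange interpolation polynomials of the common spectrum of $\underline p$ and $\underline q$. The matrix $R=\sum_\lambda\chi_\lambda(\underline p)\chi_\lambda(\underline q)$ lies in $\mathcal T$, has unit diagonal, and satisfies $\underline pR=R\underline q$. Take $u=g_R$. □

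We call $q_1,\dots,q_r$ the *exponents* of the equilibrium.

## 4 Limiting equilibrium and coordinates of a path

Fix an equilibrium $\bar M\in\mathcal X$, with $\bar P,p,q,u$ as in Lemma 3.4. Put $\sigma_t=e^{t\Theta_p}$, and let $J=Dh(\bar M)$ act on $\operatorname{End}V$. The stable and unstable sets are

$$\mathcal W^{s}(\bar M)=\{M\in\mathcal X:\lim_{t\to+\infty}\phi_t(M)=\bar M\},\qquad \mathcal W^{u}(\bar M)=\{M\in\mathcal X:\lim_{t\to-\infty}\phi_t(M)=\bar M\}.$$

The spectrum of $J$ is usually resonant, so general analytic linearization theorems do not apply. We will instead construct a family of affine spaces on which $\sigma_t$ acts linearly.

**Lemma 4.1** *There is a $T_p$-invariant subspace $Y_1\subset V$ such that $Y=Y_1\times Y_1^\perp$ is a complement of $L_{\bar M}$.*

**Proof.** We use a row expansion familiar from horizontal complementarity problems. Write $\hat u^{-1}L_{\bar M}=L_M$, and take coordinates in an orthonormal eigenbasis of $T_q$. Expand $1=\det(M+(I-M))$ by linearity in each row. For some index set $S$, the matrix that takes its rows in $S$ from $M$ and its other rows from $I-M$ is nonsingular. Thus the only $(x,s)\in L_M$ with $s_S=0$ and $x_{S^c}=0$ is zero. Let $Y_1$ be the image under $u$ of the span of the basis vectors in $S$. □

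Fix such a $Y$. It is $\sigma_t$-invariant, and $\beta$ vanishes on it. Let $\Pi$ be the projection onto $Y$ along $L_{\bar M}$.

Let $\mathcal F$ be the vector space of affine maps $f:\bar P\to Y$, and write $\operatorname{gr}f=\{z+f(z):z\in\bar P\}$. Then

$$\sigma_t(\operatorname{gr}f)=\operatorname{gr}(\rho_tf),\qquad \rho_tf:=\sigma_t\circ f\circ\sigma_{-t}.$$

Let $\Delta:\mathcal F\to\operatorname{End}V$ be the derivative of $f\mapsto\Gamma(\operatorname{gr}f)$ at $0$. For $U\in\operatorname{End}V$ define

$$\Xi_U(x,s)=\Pi\big(-U(x+s),\,U(x+s)\big),\qquad \tilde f_U(z)=\Xi_U(z-\mathbf e).$$

**Lemma 4.2** *(i) There is a decomposition $\mathcal F=\bigoplus_\lambda\mathcal F_\lambda$, with $\lambda\in\mathbb Q\cap[-1,1]$, such that $\rho_t$ acts on $\mathcal F_\lambda$ as $e^{\lambda t}$.*

*(ii) $\Delta\rho_t=e^{tJ}\Delta$, and $\Delta\tilde f_U=U$ for every $U$.*

**Proof.** (i) By Lemma 3.4, the point $z^*=\lim_{t\to+\infty}\sigma_{-t}\mathbf e\in\bar P$ exists and is fixed by $\sigma_t$. The map $f\mapsto(f(z^*),Df)$ identifies $\mathcal F$ with $Y\oplus\operatorname{Hom}(L_{\bar M},Y)$. The group $\rho_t$ acts on the first summand by $\sigma_t$ and on the second by conjugation. The numbers $\lambda$ are therefore eigenvalues of $\Theta_p$ or differences of two such eigenvalues.

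(ii) By Lemma 3.2, identity (3.3) holds for $P=\operatorname{gr}f$ when $f$ and $t$ are small. Differentiating at $f=0$ gives the first claim for small $t$, and hence for all $t$.

For small $\theta$, the space $\mathbf e+L_{\bar M+\theta U}$ is the image of $\bar P$ under

$$(x,s)\mapsto(x,s)+\theta(-Uv,Uv),\qquad v=x+s-2\cdot\mathbf 1 .$$

It is therefore the graph of $\theta\tilde f_U+O(\theta^2)$. Its image under $\Gamma$ is $\bar M+\theta U$, which proves the second claim. □

Since $\Delta$ is surjective, $J$ is diagonalizable. Decompose $U=\sum_\lambda U_\lambda$ with $JU_\lambda=\lambda U_\lambda$, let $[\,\cdot\,]_\lambda$ denote the component in $\mathcal F_\lambda$, and set

$$f_U=\sum_\lambda[\tilde f_{U_\lambda}]_\lambda,\qquad P_U=\operatorname{gr}f_U .$$

The map $U\mapsto f_U$ is linear. By Lemma 4.2, $\Delta$ intertwines the spectral projections of $\rho_t$ and $e^{tJ}$. It follows that

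$$\Delta f_U=U,\qquad \sigma_tP_U=P_{e^{tJ}U}. \tag{4.1}$$

Finally, define

$$\mathcal D=\{U:P_U\text{ is of class }\mathcal X\},\qquad \Omega=\{U\in\mathcal D:P_U\text{ meets }K\times K^*\},$$

$$E^{\mp}(\bar M)=\{U\in\mathcal D:e^{tJ}U\to0\text{ as }t\to\pm\infty\},\qquad \Psi(U)=\Gamma(P_U)\quad(U\in\Omega).$$

We can now state the main theorem.

**Theorem 4.3** *Let $K$ be a homogeneous cone, let $\mathcal X$ be $\mathcal B$, $\mathcal Q$ or $G(V,m)$, and let $\bar M\in\mathcal X$ be any equilibrium of (3.2).*

*(i) $J$ is diagonalizable with rational eigenvalues in $[-1,1]$. The sets $\mathcal D$ and $E^\pm(\bar M)$ are closed and convex, and each is defined by linear equations and one linear matrix inequality. If $\mathcal X=G(V,m)$, then $\mathcal D$ is the tangent space at $\bar M$, and $E^-(\bar M)$ and $E^+(\bar M)$ are its stable and unstable subspaces.*

*(ii) $\Omega$ is open in $\mathcal D$, is invariant under $e^{tJ}$, and contains $E^\pm(\bar M)$. The map $\Psi$ is analytic and semialgebraic, $\Psi(U)=\bar M+U+O(\|U\|^2)$, and*

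$$\phi_t(\Psi(U))=\Psi(e^{tJ}U)\qquad\text{for all }U\in\Omega,\ t\in\mathbb R. \tag{4.2}$$

*It maps a neighborhood of $0$ in $\mathcal D$ onto a neighborhood of $\bar M$ in $\mathcal X$, with an analytic inverse.*

*(iii) $\Psi$ maps $E^-(\bar M)$ bijectively onto $\mathcal W^s(\bar M)$, and $E^+(\bar M)$ bijectively onto $\mathcal W^u(\bar M)$.*

**Proof.** We begin with (ii). The map $\sigma_t$ preserves the class $\mathcal X$ and the open set $K\times K^*$. By (4.1), $\mathcal D$ and $\Omega$ are invariant. The set $\Omega$ is open in $\mathcal D$ and contains $0$, so invariance gives $E^\pm(\bar M)\subset\Omega$. Formula (4.2) follows from (3.3) and (4.1). The map $\Psi$ is analytic and semialgebraic because $\Gamma$ is.

Near $0$, the formula $\Gamma(P_U)$ extends $\Psi$ to a neighborhood in $\operatorname{End}V$. By (4.1), the derivative of this extension at $0$ is the identity. So it is an analytic diffeomorphism on a smaller neighborhood $\mathcal N$. For $U\in\mathcal N$ we have $P_U=\hat g(\mathbf e+L_{\Psi(U)})$ for some $g\in H$. Therefore $U\in\mathcal D$ if and only if $\Psi(U)\in\mathcal X$. This proves (ii).

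The spectral statement in (i) follows from Lemma 4.2. Since $\beta$ vanishes on $Y$, its restriction to the direction space of $\operatorname{gr}f$ is represented by

$$(l,l')\mapsto\beta(l,l')+\beta(Df\,l,l')+\beta(l,Df\,l'),\qquad l,l'\in L_{\bar M}. \tag{4.3}$$

This form is affine in $f$. Its nonnegativity is a linear matrix inequality, and its symmetry is a system of linear equations. This describes $\mathcal D$ for $\mathcal B$ and $\mathcal Q$.

For $G(V,m)$, the first term of (4.3) is zero. The vanishing of the form then defines a linear subspace, on which the rank of the corresponding projection is constant by continuity. So $\mathcal D$ is a linear subspace, and (ii) identifies it with the tangent space. In all three cases, $E^\pm(\bar M)$ is the intersection of $\mathcal D$ with a sum of eigenspaces of $J$. This proves (i).

For (iii), formula (4.2) gives $\Psi(E^-(\bar M))\subset\mathcal W^s(\bar M)$. Suppose $\Psi(U)=\Psi(U')$ with $U,U'\in E^-(\bar M)$. For large $t$, the points $e^{tJ}U$ and $e^{tJ}U'$ lie in $\mathcal N$ and have the same image. Hence $U=U'$.

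Now let $M\in\mathcal W^s(\bar M)$. For large $t$ we can write $\phi_t(M)=\Psi(U(t))$ with $U(t)\in\mathcal N\cap\mathcal D$ and $U(t)\to0$. Differentiating (4.2) gives $h(\Psi(U))=D\Psi(U)JU$, so $\frac{d}{dt}U(t)=JU(t)$. Thus $U(t)=e^{tJ}U$ for some $U\in E^-(\bar M)$, and (4.2) gives $M=\Psi(U)$. Reversing time proves the statement for $\mathcal W^u(\bar M)$. □

**Remark:** On $\mathcal W^s(\bar M)$, the inverse map is $M\mapsto e^{-tJ}(\Psi|_{\mathcal N})^{-1}(\phi_t(M))$ for all sufficiently large $t$. It is therefore continuous in the usual topology of a stable manifold, the one transported from the local stable set by the flow. We do not claim that global stable sets are embedded. The coordinates $U$ may depend on the choice of $Y$, which we fix for each equilibrium.

**Corollary 4.4** *(i) The paths in $\mathcal X$ correspond one-to-one to the pairs $(\bar M,U)$ with $\bar M$ an equilibrium and $U\in E^-(\bar M)$. The path of $(\bar M,U)$ satisfies*

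$$M(t)=\bar M+e^{tJ}U+O(\|e^{tJ}U\|^2),\qquad t\to+\infty .$$

*The same holds for $E^+(\bar M)$ and $t\to-\infty$. In particular, every nonconstant path is tangent to an eigenvector at each end.*

*(ii) Let $\mathcal X=G(V,m)$, and let $U$ be a tangent eigenvector with eigenvalue $\lambda\ne0$. Then the path $\Psi(e^{\lambda t}U)$ satisfies (1.1). It is the only such path if and only if $J$ has no eigenvalue $\lambda'$ on the tangent space with $\lambda'/\lambda\ge2$.*

**Proof.** Part (i) and the expansion in (ii) follow from Lemma 3.3 and Theorem 4.3. Any other path with the same limit is $\Psi(e^{tJ}U')$. Since $\Psi$ is bi-Lipschitz near $0$, the distance between the two paths has exact order $\|e^{tJ}(U'-U)\|$. This is $O(e^{2\lambda t})$ precisely when $U'-U$ is a sum of eigenvectors with $\lambda'/\lambda\ge2$. □

For LP the eigenvalues on the tangent space lie in $\{0,1,-1\}$, and we recover [21, Theorem 4.4].

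## 5 Representation of pairs by instances

The spaces $P_U$ can be written down by linear algebra alone. Let $\pi_\alpha$ be the spectral projections of $\Theta_p$, with $\pi_\alpha=0$ when $\alpha$ is not an eigenvalue. For $U\in\Omega$, let $\zeta(U)$ be the center of $P_U$.

**Theorem 5.1** *Let $U=\sum_\lambda U_\lambda$ belong to $E^-(\bar M)$ or $E^+(\bar M)$. The instances whose path corresponds to $(\bar M,U)$ are exactly $\hat gP_U$, $g\in H$, where*

$$P_U=\Big\{z+\sum_{\lambda,\alpha}\pi_{\alpha+\lambda}\Xi_{U_\lambda}\pi_\alpha z-\sum_\lambda\pi_\lambda\Xi_{U_\lambda}\mathbf e\ :\ z\in\bar P\Big\}. \tag{5.1}$$

*The central path of $\hat gP_U$ is*

$$z(t)=\hat g\,\sigma_{-t}\,\zeta(e^{tJ}U). \tag{5.2}$$

**Proof.** The fiber of $\Gamma$ over $\Psi(U)$ is the $H$-orbit of $P_U$. For (5.1), take the coefficient of $e^{\lambda t}$ in

$$(\rho_t\tilde f_{U_\lambda})(z)=\sigma_t\Xi_{U_\lambda}\sigma_{-t}z-\sigma_t\Xi_{U_\lambda}\mathbf e .$$

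The point (5.2) lies in $\hat gP_U$ by (4.1). Since $e^{t/2}\sigma_{-t}$ preserves $\mathcal C$, we also have $e^{t/2}z(t)\in\mathcal C$. □

For LP, Zhao represented two special kinds of eigenvectors with $\lambda=1$ and conjectured a formula for the general one [21, after Theorem 5.4]. That formula is a case of (5.1). On the orthant $T_d=\operatorname{diag}(d)$, and we put $h_M(d)=MT_d+T_dM-2MT_dM$. By [20, 21], the equilibria and their eigenvectors for $\lambda=1$ are

$$\bar M=\begin{pmatrix}\bar M_B&0\\0&\bar M_N\end{pmatrix},\qquad U=\begin{pmatrix}h_{\bar M_B}(d_B)&U_0\\U_0^T&h_{\bar M_N}(d_N)\end{pmatrix},$$

where

$$\bar M_B\mathbf 1_B=\mathbf 1_B,\quad \bar M_N\mathbf 1_N=0,\quad \bar M_Bd_B=0,\quad \bar M_Nd_N=d_N,\quad \bar M_BU_0=0,\quad U_0\bar M_N=U_0 .$$

**Corollary 5.2** *Let the rows of $A_1$ and $A_2$ be bases of the ranges of $\bar M_B$ and $\bar M_N$. Then $(\bar M,U)$ is represented by the LP with*

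$$A=\begin{pmatrix}A_1&0\\A_2U_0^T&A_2\end{pmatrix},\qquad b=\begin{pmatrix}A_1\mathbf 1_B\\A_2d_N\end{pmatrix},\qquad c=\begin{pmatrix}-d_B\\\mathbf 1_N\end{pmatrix}.$$

**Proof.** Here $p=(0_B,\mathbf 1_N)$, so $\sigma_t$ multiplies $x_N$ and $s_B$ by $e^t$ and fixes $x_B$ and $s_N$. Choose $Y_1=\operatorname{range}\bar M$. The tangent vector $U$ maps the kernel of $\bar M$ into the range and the range into the kernel. Hence, on $\bar P$,

$$\tilde f_U(x,s)=(-U(x-\mathbf 1),\,U(s-\mathbf 1)).$$

Since $U\mathbf 1=d$, taking the coefficient of $e^t$ in $\rho_t\tilde f_U$ gives

$$P_U=\{(x_B,\ x_N+d_N-U_0^Tx_B;\ \ s_B-d_B+U_0s_N,\ s_N):(x,s)\in\bar P\}.$$

The space $\bar P$ is given by $A_1x_B=A_1\mathbf 1_B$, $A_2x_N=0$, $s_B\in\operatorname{range}A_1^T$ and $s_N\in\mathbf 1_N+\operatorname{range}A_2^T$. Substitution shows that $P_U$ is (2.2) with $Q=0$ and the stated $(A,b,c)$. □

Formula (5.2) also explains the exponents. Consider an SDP whose path tends to $\bar M$ as $t\to+\infty$. Then $x(t)=gu\,e^{-tT_q}\xi(t)$ with $\xi(t)\to u^{-1}\mathbf 1\in K$. In the semidefinite order, $x(t)$ therefore lies between two positive multiples of a fixed congruence of $\operatorname{diag}(\mu^{q_i})$. Consequently,

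$$\text{the eigenvalues of }x(t)\text{ have the exact orders }\mu^{q_1},\dots,\mu^{q_r}. \tag{5.3}$$

Those of $s(t)=\mu x(t)^{-1}$ have the orders $\mu^{1-q_i}$. The limit of the central path has maximal primal and dual ranks among optimal solutions [8, 11]. So the *defect*

$$\delta=\#\{i:0<q_i<1\}$$

equals $r$ minus the sum of these ranks. A strictly complementary solution exists exactly when $\delta=0$.

We can now show why triangular scaling was used. The direct analogue of the LP equation replaces $\operatorname{diag}(v)$ by the symmetric product $\tilde T_vx=(vx+xv)/2$:

$$\tilde M'=\tilde h(\tilde M),\qquad \tilde h(M)=M\tilde T_{M\mathbf 1}+\tilde T_{M\mathbf 1}M-2M\tilde T_{M\mathbf 1}M. \tag{5.4}$$

**Theorem 5.3** *Let $K=S^r_{++}$ with all $\nu_i=1$, and let $M^0\in G(V,m)$. The solution of (5.4) starting at $M^0$ converges as $t\to+\infty$ if and only if the SDP $P=\mathbf e+L_{M^0}$ has a strictly complementary solution.*

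**Proof.** Let $M(t)=\phi_t(M^0)\to\bar M$, and put $X(t)=e^{t/2}x(t)$. Solve $\tilde R'=\frac12X'X^{-1}\tilde R$ with $\tilde R(0)=\mathbf 1$. The matrix $\tilde R^TX^{-1}\tilde R$ has zero derivative. Hence $X=\tilde R\tilde R^T$, and $\tilde R^{-1}\tilde R'$ is symmetric.

Scale by $x\mapsto\tilde Rx\tilde R^T$ in place of the Cholesky scaling. The computation in Lemma 3.2 applies with $\tilde T$ in place of $T$, and it produces the solution $\tilde M(t)$ of (5.4). The two factors of $X(t)$ differ by an orthogonal matrix, and $\tilde h$ is equivariant under orthogonal congruences. Therefore

$$\|\tilde M'(t)\|=\|\tilde h(M(t))\|.$$

By Corollary 4.4, the right side tends exponentially fast to $\|\tilde h(\bar M)\|$. If this limit is zero, the curve $\tilde M(t)$, $t\geq0$, has finite length and converges. Otherwise it cannot converge, because its limit would be a zero of $\tilde h$. It remains to show that $\tilde h(\bar M)=0$ if and only if $\delta=0$.

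If $\tilde h(\bar M)=0$, then $\bar M$ commutes with $\tilde T_w$, where $w=\bar M\mathbf 1$. Thus $w=\bar M\tilde T_w\mathbf 1=\tilde T_ww=w^2$. The central path of $\bar P$ is then

$$x=w+\mu(\mathbf 1-w),\qquad s=\mathbf 1-w+\mu w,$$

and (5.3) gives $\delta=0$.

Conversely, let $\delta=0$. Since $\bar M$ is an orthogonal projection,

$$0=\langle p,\mathbf 1-p\rangle=\sum_iq_i(1-q_i)-\sum_{i\ne j}p_{ij}^2 .$$

So $p$ and $w=\mathbf 1-p$ are diagonal. Then $\tilde T_w=T_w$, and $\tilde h(\bar M)=h(\bar M)=0$. □

## 6 Types of sources and sinks and their dimensions

In this section $\mathcal X=G(V,m)$, and $\bar n=m(n-m)$ is its dimension.

For $q\in[0,1]^r$, let $V_\alpha$ be the sum of the $V_{ij}$ with $(q_i+q_j)/2=\alpha$. Put $n_\alpha=\dim V_\alpha$, and write $v_\alpha$ for the component of $v$ in $V_\alpha$.

At an equilibrium, $L_{\bar M}=\ker\bar M\times\operatorname{range}\bar M$, so $\ker\bar M$ is $T_p$-invariant. Let $k_\alpha$ be the multiplicity of $\alpha$ as an eigenvalue of $T_p$ on $\ker\bar M$, and put $m_\alpha=n_\alpha-k_\alpha$. We call $\tau=(q,(m_\alpha))$ the *type* of $\bar M$. For LP, the type is the pair $(B,m_B)$ of [21], with $B=\{i:q_i=0\}$ and $m_B=m_0$.

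Let $G_c(\tau)$ be the set of equilibria of type $\tau$. Let $\mathcal W^s(\tau)$ and $\mathcal W^u(\tau)$ be the unions of their stable and unstable sets. By Corollary 4.4, these unions are parametrized by the *sink* and the *source* of type $\tau$, that is, by the pairs $(\bar M,U)$ with $\bar M\in G_c(\tau)$ and with $U\in E^-(\bar M)$ or $U\in E^+(\bar M)$, respectively. The sets $\mathcal W^s(\tau)$ partition $G(V,m)$.

We first decide which pieces are nonempty. For SDP, condition (a) below is the midpoint condition that defines Reznick's mediated sets [17].

**Theorem 6.1** *Let $q\in[0,1]^r$. Let $0\le m_\alpha\le n_\alpha$ be integers with sum $m$, and put $k_\alpha=n_\alpha-m_\alpha$. An equilibrium of type $(q,(m_\alpha))$ exists if and only if the following hold for every $i$.*

*(a) If $0<q_i<1$, then $q_i=(q_j+q_k)/2$ for some $j>k$ with $q_j\ne q_k$ and $V_{jk}\ne0$.*

*(b) If $q_i\ne1$, then $m_{q_i}\ge1$. If $q_i\ne0$, then $k_{q_i}\ge1$.*

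**Proof.** We claim that the type occurs if and only if there are a point $(\xi,\eta)\in\mathcal C$ and subspaces $\Lambda_\alpha\subset V_\alpha$ of dimensions $m_\alpha$ such that

$$\xi_\alpha\perp\Lambda_\alpha\quad(\alpha\ne0),\qquad \eta_\alpha\in\Lambda_\alpha\quad(\alpha\ne1). \tag{6.1}$$

With $\Lambda=\bigoplus\Lambda_\alpha$, condition (6.1) says that $P=(\xi,\eta)+\Lambda^\perp\times\Lambda$ is invariant under $e^{t\Theta_q}$. An equilibrium of the given type yields such a space, namely $\hat u^{-1}\bar P$. Conversely, write $(\xi,\eta)=\hat g_R\mathbf e$. Then $\hat g_R^{-1}P$ is invariant under $e^{t\Theta_p}$, where $\underline p=R^{-1}\underline qR$ has the same diagonal as $\underline q$. By Lemma 3.4, $\Gamma(P)$ is an equilibrium of the given type. This proves the claim.

*Necessity.* The diagonal entries of $\xi\in K$ and $\eta\in K^*$ are positive. Thus $\xi_{q_i}$ and $\eta_{q_i}$ are nonzero, and (6.1) gives (b).

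Suppose (a) fails for $\alpha=q_i$. Then $\xi_\alpha$ is a principal submatrix of $\xi$ padded with zeros, so it is a nonzero element of $\operatorname{cl}K$. Hence $\langle\xi_\alpha,\eta_\alpha\rangle=\langle\xi_\alpha,\eta\rangle>0$, which contradicts (6.1).

*Sufficiency.* Put $\mathcal A=\{q_1,\dots,q_r\}$ and $S=\{l:0<q_l<1\}$. For each $l\in S$, choose a pair $I_l=\{j,k\}$ as in (a) and a nonzero vector $a_l\in V_{jk}$. Use the same vector whenever the same pair is chosen. The system

$$c_i=\nu_i+\frac12\sum_{l\in S:\ i\in I_l}c_l,\qquad i\in S, \tag{6.2}$$

has a positive solution. Indeed, consider the random walk that moves from $l\in S$ to either member of $I_l$ with probability $\frac12$. By always increasing the exponent, it can leave $S$ within $r$ steps. Its transition matrix on $S$ therefore has spectral radius less than one, and the Neumann series solves (6.2).

For $\alpha\notin\mathcal A$, choose $\Lambda_\alpha$ of dimension $m_\alpha$ as a direct sum of subspaces of the blocks $V_{jk}\subset V_\alpha$. Now minimize

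$$F(x)-\sum_{l\in S}c_l\ln\langle a_l,x\rangle$$

over all $x\in K$ that satisfy $x_{ii}=1$ for all $i$, $\langle a_l,x\rangle>0$ for $l\in S$, and $x\perp\Lambda_\alpha$ for $\alpha\notin\mathcal A$. This set is bounded, and it contains $\mathbf 1+\theta\sum_la_l$ for small $\theta>0$. The objective tends to $+\infty$ at its relative boundary, so there is a minimizer $\xi$. With $\eta=-\nabla F(\xi)$, the optimality condition is

$$\eta+\sum_{l\in S}\frac{c_l\,a_l}{\langle a_l,\xi\rangle}\ \in\ \bigoplus_iV_{ii}\ \oplus\bigoplus_{\alpha\notin\mathcal A}\Lambda_\alpha . \tag{6.3}$$

Since $a_l\in V_{q_l}$, this proves (6.1) for $\alpha\notin\mathcal A$.

Let $\omega_{jk}=\omega_{kj}$ be the inner product of the $V_{jk}$-components of $\xi$ and $\eta$. Pairing (6.3) with the $V_{jk}$-component of $\xi$ gives

$$\omega_{jk}=-\sum_{l:\ I_l=\{j,k\}}c_l\qquad(j\ne k).$$

The second identity in (2.1), applied with $v\in V_{ii}$, gives $\omega_{ii}+\frac12\sum_{j\ne i}\omega_{ij}=\nu_i$. By (6.2), $\omega_{ii}=c_i$ for $i\in S$. Therefore, for $\alpha\in\mathcal A\cap(0,1)$,

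$$\langle\xi_\alpha,\eta_\alpha\rangle=\sum_{i:\,q_i=\alpha}c_i-\sum_{l:\,q_l=\alpha}c_l=0 .$$

For these $\alpha$, (b) gives $1\le m_\alpha\le n_\alpha-1$. So we can choose $\Lambda_\alpha$ of dimension $m_\alpha$ containing $\eta_\alpha$ and orthogonal to $\xi_\alpha$. If $0$ or $1$ belongs to $\mathcal A$, then (b) likewise allows $\Lambda_0\ni\eta_0$ or $\Lambda_1\perp\xi_1$. This establishes (6.1). □

Put $\iota=\sum_{i>j,\ q_i<q_j}n_{ij}$.

**Theorem 6.2** *Only finitely many types occur, and each nonempty $G_c(\tau)$ is a compact analytic manifold. At each of its points, the spectrum of $J$ on the tangent space of $G(V,m)$ is given, with multiplicities, by*

$$\operatorname{tr}e^{tJ}=\sum_{\alpha,\alpha'}m_\alpha k_{\alpha'}e^{(\alpha-\alpha')t}+\sum_\alpha\big(m_\alpha e^{\alpha t}+k_\alpha e^{(1-\alpha)t}\big)-\sum_{i\ge j}n_{ij}e^{(q_i-q_j)t/2}. \tag{6.4}$$

*For each type that occurs, $\mathcal W^s(\tau)$ and $\mathcal W^u(\tau)$ are semialgebraic, and*

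$$\bar n-\dim\mathcal W^s(\tau)=\sum_{\alpha>\alpha'}m_\alpha k_{\alpha'}+m_1+k_0+\iota+\sum_{i\ge j,\ 0<q_i=q_j<1}n_{ij}, \tag{6.5}$$

$$\bar n-\dim\mathcal W^u(\tau)=\sum_{\alpha<\alpha'}m_\alpha k_{\alpha'}-\iota . \tag{6.6}$$

**Proof.** By Theorem 4.3, the equilibria near $\bar M$ form the image under $\Psi$ of a neighborhood of $0$ in $\mathcal D\cap\ker J$. The equilibrium set is therefore a finite union of compact connected analytic manifolds, each semialgebraic. On each of them the exponents are continuous and rational, hence constant. The characteristic polynomial of $T_p$ on $\ker\bar M$ is then continuous with roots in a fixed finite set, so it is constant too. Thus $G_c(\tau)$ is a union of components. They have equal dimensions by (6.4), which we prove next.

Let $\mathcal F^0\subset\mathcal F$ be the subspace on which (4.3) vanishes. For $f\in\mathcal F^0$, the direction space of $\operatorname{gr}f$ is the product of the graph of a linear map $\ker\bar M\to Y_1$ with the orthogonal complement of that graph. Every such linear map occurs. As in Lemma 4.2, we obtain an equivariant isomorphism

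$$\mathcal F^0\cong\operatorname{Hom}(\ker\bar M,Y_1)\oplus Y_1\oplus Y_1^\perp .$$

The eigenvalue $\alpha$ has multiplicity $m_\alpha$ for $T_p$ on $Y_1$, and multiplicity $k_\alpha$ for $T_p^*$ on $Y_1^\perp$. So the trace of $\rho_t$ on $\mathcal F^0$ is given by the first two sums in (6.4).

Differentiating the orbit $\{\hat g\bar P:g\in H\}$ at $g=I$ gives the maps

$$(x,s)\mapsto\Pi(T_vx,-T_v^*s),\qquad v\in V.$$

They lie in $\mathcal F^0\cap\ker\Delta$. Their values at $\mathbf e$ are $\Pi(v,-v)$, so they form a space of dimension $n$. Since $\dim\ker\Delta=n(n+1)-n^2=n$, this space is all of $\ker\Delta$.

On it, $\rho_t$ acts by conjugating $\underline v\in\mathcal T$ with $e^{t\underline p}$. By the proof of Lemma 3.4, this action is similar to conjugation with $e^{t\underline q}$, whose trace is the last sum in (6.4). Now (6.4) follows from the invariant decomposition

$$\mathcal F^0=\ker\Delta\oplus\{f_U:U\in\mathcal D\}.$$

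The map $M\mapsto\lim_{t\to+\infty}\phi_t(M)$ is semialgebraic. By Theorem 4.3, its fiber over $\bar M$ has dimension $\dim E^-(\bar M)$. Hence

$$\dim\mathcal W^s(\tau)=\dim G_c(\tau)+\dim E^-(\bar M)=\bar n-\dim E^+(\bar M).$$

Similarly, $\dim\mathcal W^u(\tau)=\bar n-\dim E^-(\bar M)$. Counting the negative eigenvalues in (6.4) gives (6.6). The number of positive eigenvalues is

$$\sum_{\alpha>\alpha'}m_\alpha k_{\alpha'}+m_1+k_0+\sum_{0<\alpha<1}n_\alpha-\sum_{i>j,\ q_i>q_j}n_{ij}.$$

The sum over $0<\alpha<1$ counts the blocks with $q_i\ne q_j$ and those with $0<q_i=q_j<1$. This gives (6.5). □

For LP, (6.5) and (6.6) reduce to [21, Theorem 6.1]. We now use them to describe the largest sources and sinks.

**• $\bar n$-dimensional sources.** For every homogeneous cone there are exactly two, with equilibria $\{M:M\mathbf 1=\mathbf 1\}$ and $\{M:M\mathbf 1=0\}$.

Indeed, if $q$ is constant, then (a) forces $q=0$ or $q=\mathbf 1$. Then $p=q$, and (6.6) vanishes. If $q$ is not constant, then (a) forces its extreme entries to be $0$ and $1$, and (b) gives $m_0,k_1\ge1$. The sum in (6.6) is then at least $1+\sum_{0<\alpha<1}n_\alpha>\iota$.

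For the sinks we specialize to SDP. Let $a$ and $b$ be the numbers of exponents equal to $0$ and to $1$, so that $a+b+\delta=r$.

**• $\bar n$-dimensional sinks.** By (6.5), these are the types with $\delta=0$, nondecreasing $q$ and $k_0=m_1=0$. There is one for each $a+b=r$ with $\binom{a+1}2\le m\le n-\binom{b+1}2$. This recovers the known range of generic optimal ranks [2].

**• Sinks without strict complementarity.**

**Corollary 6.3** *Let $K=S^r_{++}$ with all $\nu_i=1$, and consider the types that occur in $G(V,m)$.*

*(i) If $\tau$ has defect $\delta\ge1$, then $\mathcal W^s(\tau)$ has codimension at least $\binom{\delta+1}2$. Equality holds exactly when $q$ is nondecreasing with values in $\{0,\frac12,1\}$ and $k_0=k_{1/4}=m_{3/4}=m_1=0$. For given $a,b,\delta$, such a type exists if and only if $a,b\ge1$ and*

$$\binom{a+1}2+a\delta<m<n-\binom{b+1}2-b\delta .$$

*(ii) Outside a semialgebraic subset of $G(V,m)$ of codimension at least $4$, every eigenvalue along the central path has exact order $1$, $\sqrt\mu$ or $\mu$ as $\mu\downarrow0$. Codimension $4$ is attained for $r=4$, $m=5$.*

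**Proof.** Let $\alpha_1\le\alpha_2$ be the smallest and largest exponents in $(0,1)$.

If $\alpha_1<\alpha_2$, then $k_{\alpha_1},m_{\alpha_2}\ge1$ by (b). So the first sum in (6.5) is at least $1+\sum_{\alpha_1<\alpha<\alpha_2}n_\alpha$. This exceeds the number of pairs $i>j$ whose exponents are distinct and both in $(0,1)$. The last sum in (6.5) counts the remaining pairs $i\ge j$ with both exponents in $(0,1)$. Hence the codimension is at least $\binom{\delta+1}2+1\ge4$.

If $\alpha_1=\alpha_2$, then (a) forces this value to be $\frac12$ and forces $a,b\ge1$. The last sum in (6.5) equals $\binom{\delta+1}2$. Since $m_{1/2},k_{1/2}\ge1$, the other terms vanish exactly under the conditions stated in (i). In that case $m=\binom{a+1}2+a\delta+m_{1/2}$, and Theorem 6.1 allows precisely the values $0<m_{1/2}<n_{1/2}$. This proves (i). Together with (5.3), it also proves the bound in (ii).

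For sharpness take $q=(0,\frac14,\frac12,1)$. Put $m_\alpha=1$ for $\alpha=0,\frac18,\frac14,\frac38,\frac12$, and $m_\alpha=0$ otherwise. Then $k_\alpha=1$ for $\alpha=\frac14,\frac12,\frac58,\frac34,1$, and the other $k_\alpha$ vanish. Conditions (a) and (b) hold, and (6.5) equals $2+2=4$. □

The instances of class $G(V,m)$ are parametrized by $H\times G(V,m)$ through $(g,M)\mapsto\hat g(\mathbf e+L_M)$. All the codimensions above therefore hold in the space of instances as well.

## 7 Conclusions

Sections 4 and 5 show that Zhao's correspondence extends beyond polyhedral cones, linear objectives and strict complementarity. Under Cholesky scaling, the path of every strictly feasible monotone instance over a homogeneous cone is the analytic image of a trajectory of a linear equation, and the initial vector of that trajectory gives an explicit representing instance.

Section 6 lists the pieces of the resulting partition for linear programs over the cone and computes their dimensions. We have not determined which pieces meet the closure of a given piece, nor the corresponding dimension formulas for $\mathcal B$ and $\mathcal Q$.
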